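\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ch}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MDP}{\mathrm{MDP}}
\newcommand{\NMDP}{\mathrm{NMDP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}

\title{Statistically Efficient Off-Policy Learning Without Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a policy gradient from off-policy data has error exponential in the horizon $H$ unless the Markov property is exploited, and the efficient estimator that exploits it needs accurate nuisance estimates. We show that learning the policy is much easier when the class contains the optimal KL-regularized policy. We compute the exact local minimax regret in the non-Markov model. At a Markov decision process it is polynomial in $H$ and in the coverage of the optimal policy. Knowing that the process is Markov improves it by at most a factor $H$ times a ratio of noise variances. We give a learner that attains this bound with nuisance estimates that are merely consistent, and such estimates exist without any smoothness. Finally, we determine the worst-case sample complexity of learning from the policy class alone. Its horizon dependence is $\exp\{(1+o(1))\sqrt{H\log C_1\log(C_2^2H)}\}$, where $C_1$ and $C_2$ bound the action and state density ratios.
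\end{abstract}

\section{Introduction}

A central obstacle to learning sequential decisions from logged data is the curse of horizon: importance weights multiply along a trajectory, so their variance grows exponentially. \citet{KU} addressed it by estimating the policy gradient efficiently and then ascending it. They found that the efficiency bound for the gradient is exponential in the horizon in a non-Markov decision process (NMDP) and polynomial in a Markov decision process (MDP). Their estimator, EOPPG, reaches the polynomial bound if four nuisance functions are estimated so well that products of their errors are $o_p(n^{-1/2})$.

This leaves a choice between exponential variance and rate conditions that are hard to justify for rich state spaces. But the gradient is only a means of finding the policy. We ask whether the same choice is forced on a learner who wants only the policy. For a well-specified policy class, it is not.

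Consider an MDP with decisions at $t=0,\dots,H-1$, initial law $p(s_0)$, and kernels $p_t(r_t,s_{t+1}\mid s_t,a_t)$. We observe $n$ independent trajectories from a known behavior policy $\pi^b$. Given a reference policy $\pi^0$ and a temperature $\tau>0$, we wish to maximize
\begin{equation}\tag{Policy Value}
J(\pi)=\E_\pi\Big[\sum_{t}\Big(r_t-\tau\log\frac{\pi_t(a_t\mid s_t)}{\pi^0_t(a_t\mid s_t)}\Big)\Big].
\end{equation}
Let $\pi^*$ be the maximizer over all policies, and let $\Reg(\pi)=J(\pi^*)-J(\pi)$. The learner has a policy class $\Pi$ with
\begin{equation}\tag{Realizability}
\pi^*\in\Pi .
\end{equation}
It has no model for values, transitions or density ratios. We prove the following.
\begin{description}
\item[(Section \ref{sec:bound})] We find the exact local minimax regret in the NMDP model. At an MDP it is $O(DC^*H^4/(\tau n))$, where $D$ is the number of policy parameters and $C^*$ measures the coverage of $\pi^*$ alone. With constant noise variance, it is within a factor $H$ of the best regret in the MDP model, and this factor is sharp.
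\item[(Section \ref{sec:alg})] We give an Efficient Off-Policy Learner (EOPL) that attains the bound. It needs no convergence rate for any nuisance, so nearest-neighbor regression always suffices.
\item[(Section \ref{sec:finite})] We find the minimax sample complexity over all MDPs, including the constant in its exponent. For fixed coverage constants, its horizon dependence is $\exp\{(1+o(1))\sqrt{H\log H\log C_1}\}$, compared with $C_1^H$ for importance sampling.
\end{description}
Realizability is essential to our arguments. \citet{KU} do not assume it, and their gradient results also cover misspecified classes.

\begin{table}[t]
\centering\small
\caption{Horizon dependence with a known behavior policy. The first three rows are asymptotic in $n$, and the last holds for every $n$. The last two assume realizability. Here $\Phi=\sqrt{H\log C_1\log(C_2^2H)}$.}
\begin{tabular}{llll}\toprule
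Method & Criterion & Order & Condition on nuisances\\\midrule
EOPPG (NMDP) & gradient MSE & $2^{\Theta(H)}/n$ & consistency\\
EOPPG (MDP) & gradient MSE & $O(C_1C_2H^4/n)$ & error products $o_p(n^{-1/2})$\\
EOPL (Algorithm \ref{alg:eopl}) & regret & $O(DC^*H^4/(\tau n))$ & consistency\\
Tournament (Algorithm \ref{alg:tour}) & regret & $e^{(1+o(1))\Phi}\log|\Pi|/(\tau n)$ & no nuisances\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and definitions}

Expectations without a subscript are under $\pi^b$, $\|\cdot\|$ is the corresponding $L_2$ norm, and $\E_n$ is the sample mean. We write $|\cdot|$ for the Euclidean norm, $x^{\otimes2}=xx^\top$, $x^\pm=\max(\pm x,0)$, and $\lesssim$ for inequality up to a universal constant. The histories $\ch_{s_t}$ and $\ch_{a_t}$ contain everything observed up to $s_t$ and $a_t$. With $v_H=0$, define
\begin{align}
A^\pi_t&=\tau\log(\pi_t/\pi^0_t),\tag{Implied Advantage}\\
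Y^\pi_t&=\textstyle\sum_{l\ge t}(r_l-A^\pi_l),\tag{Adjusted Return}\\
\nu^\pi_{[t,T)}&=\textstyle\prod_{t\le l<T}\pi_l/\pi^b_l,\tag{Importance Weight}\\
q_t&=\E[r_t+v_{t+1}\mid s_t,a_t],\quad v_t=\textstyle\tau\log\sum_a\pi^0_te^{q_t/\tau},\tag{Optimal Values}\\
\varepsilon_t&=r_t+v_{t+1}-q_t,\quad \sigma_t^2=\E[\varepsilon_t^2\mid s_t,a_t].\tag{Noise}
\end{align}
The optimal policy is $\pi^*_t=\pi^0_te^{(q_t-v_t)/\tau}$, so $A^*_t=q_t-v_t$. Telescoping gives $Y^*_t=v_t+\sum_{l\ge t}\varepsilon_l$. Hence, for \emph{every} policy $\pi$, including history-dependent ones,
\begin{equation}\label{eq:path}
\E_\pi[Y^*_t\mid\ch_{a_t}]=v_t .
\end{equation}
Since $J(\pi)=\E_\pi Y_0^\pi$, it follows that
\begin{equation}\label{eq:regret}
\Reg(\pi)=\E_\pi\sum_t(A^\pi_t-A^*_t)=\tau\,\E_\pi\sum_t\KL(\pi_t\,\|\,\pi^*_t).
\end{equation}

\paragraph{MDP and NMDP.} In an NMDP the kernels, and therefore $q_t$ and $v_t$, may depend on the whole history. Equations \eqref{eq:path} and \eqref{eq:regret} remain valid. The true process $P$ is always an MDP. The two models differ in which alternatives the learner must guard against.

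\paragraph{Assumptions.} State spaces are Borel subsets of Euclidean spaces, action sets are finite, and $r_t\in[0,1]$. The policies $\pi^b$, $\pi^0$ and those in $\Pi$ are Markov with full support. For all $\pi\in\Pi$ we have $\pi_t/\pi^b_t\le C_1$ and $|A^\pi_t|\le B$, where $B\ge1$. Realizability is assumed throughout. Note that $|A_t^*|\le H$ and $\sigma_t^2\le H^2/4$ automatically.

\subsection{Related literature}

\subsubsection{Off-policy policy gradients and advantage learning}

The gradient bounds of \citet{KU} parallel those for evaluation \citep{DRL}. Later gradient methods also rely on models for critics or ratios \citep{Xu,Ni}.

Our estimating equations are an instance of G-estimation for optimal structural nested mean models \citep{Murphy,Robins04}. Their exact unbiasedness under a known behavior policy, and the general efficiency theory of these models, are due to \citet{Robins94,Robins04}; see also \citet{Chamberlain}. We claim neither as new, and our efficient score is the form that theory takes at a Markov law. Identity \eqref{eq:path} also underlies path consistency learning \citep{Nachum}. For a single decision, \citet{BK} showed that an efficient estimate of the objective need not yield an efficient estimate of a well-specified policy. What we add in Sections \ref{sec:bound} and \ref{sec:alg} is the horizon dependence: the non-Markov regret bound is polynomial and is close to the Markov one at each instance.

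\subsubsection{Other literature}

\paragraph{Offline learning with function approximation.} Polynomial guarantees typically use a value class together with completeness \citep{CJ}, a ratio class \citep{Zhan}, stronger coverage \citep{XJ}, or linearity of all value functions \citep{Tkachuk}. Value realizability and coverage alone are insufficient \citep{Foster}, even for evaluation from whole trajectories \citep{Jia24}. \citet{KLS} prove lower bounds for learners that have only a policy class, without regularization. \citet{Jia25} replace trajectory coverage by state-action coverage for outcome supervision and preference optimization. Their change-of-measure lemma is close in spirit to our Lemma \ref{lem:fisher}. Recent work on KL-regularized offline learning includes \citet{Cao}, \citet{Hao} and \citet{Liu}. We know of no published subexponential guarantee for general stochastic MDPs that uses only a realizable policy class.

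\paragraph{Techniques.} Importance weights over short windows appear in \citet{Yuan} and \citet{HW}. Estimation by antisymmetric pairwise tests follows \citet{BBS}. Our lower bound hides a latent variable behind random state labels, as in \citet{Foster} and \citet{Jia24}. From the latter we also take the use of long runs in which the behavior policy erases a variable that the target policy preserves. The test statistic and the queue construction of Section \ref{sec:finite} are, to our knowledge, new.

\section{Efficiency Bound for Learning $\pi^*$}\label{sec:bound}

In this section and the next, $\Pi=\{\pi^\theta:\theta\in\Theta\}$ and $\pi^*=\pi^{\theta^*}$. We write $A^\theta_t$ and $\Reg(\theta)$ accordingly. Put
\[
g_t=\nabla_\theta\log\pi^\theta_t(a_t\mid s_t)\big|_{\theta^*},\qquad F=\E_{\pi^*}\sum_tg_t^{\otimes2},
\]
and let $C^*$ bound the marginal ratios $p_{\pi^*}(s_t,a_t)/p_{\pi^b}(s_t,a_t)$.

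\begin{assumption}\label{as:class}
$\Theta\subset\mathbb R^D$ is compact and convex. The first two derivatives of $\theta\mapsto A_t^\theta(s,a)$ exist and are uniformly bounded. The point $\theta^*$ is interior, it is the only zero of $\Reg$ in $\Theta$, and $F\succ0$.
\end{assumption}

\begin{assumption}\label{as:noise}
$0<\sigma_{\min}^2\le\sigma_t^2(s,a)\le\sigma_{\max}^2$ for all $t,s,a$.
\end{assumption}

Let $\cN_{\NMDP}(r)$ be the set of pairs $(P',\theta')$ such that $P'$ is an NMDP with optimal policy $\pi^{\theta'}$, $|\theta'-\theta^*|\le r$, and the initial law and kernels of $P'$ have densities in $[1-r,1+r]$ relative to those of $P$. The local minimax regret is
\[
\cR_{\NMDP}=\inf_{(\hat\theta_n)}\ \sup_{b,c<\infty}\ \liminf_{n\to\infty}\ \sup_{\cN_{\NMDP}(c/\sqrt n)}\E_{P'}\min\{b,\;n\,\Reg_{P'}(\hat\theta_n)\},
\]
where the infimum is over all sequences of $\Theta$-valued estimators. Define $\cR_{\MDP}$ in the same way with $P'$ restricted to MDPs. It is a lower bound for every such learner, including gradient ascent with EOPPG and exact nuisances.

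The bound is expressed through a backward recursion under the \emph{behavior} policy. Starting from $\bar\kappa_H=0$ and $\bar w_H=0$, let
\begin{align}
\kappa_t&=\sigma_t^2+\E[\bar\kappa_{t+1}\mid s_t,a_t],& w_t&=g_t+\E[\bar w_{t+1}\mid s_t,a_t],\label{eq:back}\\
\bar\kappa_t&=1/\E[1/\kappa_t\mid s_t],& \bar w_t&=\bar\kappa_t\,\E[w_t/\kappa_t\mid s_t].\label{eq:avg}
\end{align}
Then set $\alpha_{-1}=0$ and
\begin{equation}\label{eq:alpha}
\psi_t=w_t-\bar w_t,\qquad \alpha_t=(\bar\kappa_t\alpha_{t-1}+\psi_t)/\kappa_t .
\end{equation}

\begin{theorem}[Exact bound]\label{thm:exact}
Under Assumptions \ref{as:class} and \ref{as:noise}, the matrix $\cI=\sum_t\E[\psi_t^{\otimes2}/\kappa_t]$ is positive definite, and
\[
\cR_{\NMDP}=\frac1{2\tau}\tr(F\cI^{-1}).
\]
\end{theorem}

No ratio of $\pi^*$ to $\pi^b$ appears in $\cI$. This has the following consequence.

\begin{theorem}[No curse of horizon for learning]\label{thm:horizon}
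Under Assumptions \ref{as:class} and \ref{as:noise},
\[
\cR_{\MDP}\le\cR_{\NMDP}\le H\,\frac{\sigma^2_{\max}}{\sigma^2_{\min}}\,\cR_{\MDP},
\qquad
\cR_{\NMDP}\le\frac{D\,C^*H(H+1)\,\sigma_{\max}^2}{4\tau}.
\]
\end{theorem}

The comparison with $\cR_{\MDP}$ involves no coverage constant. Its factor $H$ is sharp, and nothing like it holds for the gradient, as the next two examples show.

\begin{example}[The factor $H$ is attained]
Let all rewards be independent fair bits. After time $0$, let there be a single state and a single action. Then $\kappa_0=H/4$, so $\cR_{\NMDP}$ is $H$ times the bound for the one-step problem. In the MDP model the later rewards cannot depend on $a_0$, so the learner may discard them. Thus $\cR_{\NMDP}=H\cR_{\MDP}$.
\end{example}

\begin{example}[The gradient stays hard under realizability]
Again let the rewards be fair bits. Let $\pi^b=\pi^0$ be uniform on two actions. The state is trivial until time $H-1$, when it is a fair bit. The policy $\pi^\theta$, $\theta\in[-1,1]$, has log-odds $\theta$ everywhere, except that it is uniform when $s_{H-1}=0$. Then $\theta^*=0$ and $\cR_{\NMDP}\le H(H+1)/(16\tau)$.

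Now let $\Pr(s_{H-1}=1\mid a_0,\dots,a_{H-2})=f$ be arbitrary. The process stays realizable with $\theta^*=0$, and
\[
J(\pi^\theta)=H/2-\tau k(\theta)\big(H-1+\E[\nu^\theta f]\big),
\]
where $\nu^\theta=\nu^{\pi^\theta}_{[0,H-1)}$ and $k(\theta)$ is the KL divergence of the logistic policy from the uniform one. Fix $\theta\neq0$ and take the submodel $f=\frac12+x\phi$ with $\phi=\partial_\theta(k\nu^\theta)$. Its Fisher information at $x=0$ is $4\E\phi^2$, and $\partial_x\partial_\theta J=-\tau\E\phi^2$. The Cram\'er--Rao bound for the gradient is therefore $\tau^2\E\phi^2/4$. Here $\phi/\nu^\theta$ is a constant plus $k(\theta)$ times a sum of scores, and the actions remain i.i.d.\ after tilting by $(\nu^\theta)^2$. So $\E\phi^2\ge c_\theta(H-1)\,\E[(\pi^\theta_0/\pi^b_0)^2]^{H-1}$ with $c_\theta>0$, which is exponential in $H$.
\end{example}

\section{Efficient Policy Learning}\label{sec:alg}

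\subsection{The Meta-Algorithm}

Algorithm \ref{alg:eopl} takes one Newton step on a cross-fitted estimating equation. Its nuisances are $v$, $\kappa$ and $w$. The expectations in \eqref{eq:avg} are sums over actions under the known $\pi^b$, so they are computed exactly. As a result $\hat\alpha_t$ is a martingale whatever the nuisance estimates are, and the estimating equation has no bias at all.

\begin{algorithm}[h]
\caption{Efficient Off-Policy Learner (EOPL)}\label{alg:eopl}
\begin{algorithmic}
\STATE Compute a pilot estimate $\tilde\theta\in\Theta$. Split the data into a fixed number of equal folds.
\FOR{each fold}
\STATE From the other folds, estimate $\hat v_t,\hat\kappa_t,\hat w_t$ for $t<H$. Set $\hat v_H=0$.
\STATE On this fold, obtain $\hat\alpha_t$ from $\hat\kappa,\hat w$ through \eqref{eq:avg} and \eqref{eq:alpha}, and set
\[
\hat\xi(\theta)=\textstyle\sum_t\hat\alpha_t\,(r_t+\hat v_{t+1}-\hat v_t-A_t^\theta).
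\]
\ENDFOR
\STATE Return $\hat\theta=\operatorname{Proj}_\Theta\big(\tilde\theta-[\E_n\nabla\hat\xi(\tilde\theta)]^{-1}\E_n\hat\xi(\tilde\theta)\big)$, or $\tilde\theta$ if the matrix is singular.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:nuis}
$\tilde\theta-\theta^*=o_p(n^{-1/4})$. In each fold, $\hat\kappa_t>0$, the functions $|\hat v_t|,|\hat w_t|,\hat\kappa_t,1/\hat\kappa_t$ are bounded by a constant, and $(\hat v_t,\hat\kappa_t,\hat w_t)$ converges in $\|\cdot\|$, in probability, to a common nonrandom limit $(v_t^\dagger,\kappa_t^\dagger,w_t^\dagger)$.
\end{assumption}

Let $\alpha^\dagger_t$ and $\xi^\dagger$ be built from these limits, and put $\Gamma=\sum_t\E[\alpha^\dagger_tg_t^\top]$.

\begin{theorem}[Robustness]\label{thm:robust}
Suppose Assumptions \ref{as:class} and \ref{as:nuis} hold and $\Gamma$ is invertible. Even if every nuisance limit is wrong, $\E\xi^\dagger(\theta^*)=0$ and
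\[
\hat\theta-\theta^*=(\tau\Gamma)^{-1}\E_n\xi^\dagger(\theta^*)+o_p(n^{-1/2}).
\]
\end{theorem}

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose Assumptions \ref{as:class}--\ref{as:nuis} hold and the limits are the true $(v,\kappa,w)$. For every $c$ and along every sequence $(P_n,\theta_n)\in\cN_{\NMDP}(c/\sqrt n)$,
\[
\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}Z\sim N(0,\tau^{-2}\cI^{-1}),\qquad n\,\Reg_{P_n}(\hat\theta)\xrightarrow{d}\tfrac\tau2Z^\top FZ .
\]
The last limit has mean $\tr(F\cI^{-1})/(2\tau)$.
\end{theorem}

\subsection{Special Cases}

\begin{example}[No variance model]
Set $\hat\kappa_t\equiv1$, and estimate $v_t$ and $w^\dagger_t=\E[\sum_{l\ge t}g_l\mid s_t,a_t]$ consistently. Then $\alpha^\dagger_t=\sum_{l\le t}\psi^\dagger_l$ with $\psi^\dagger_l=w_l^\dagger-\E[w_l^\dagger\mid s_l]$. The product of importance weights has become a sum. Here $\Gamma=\sum_t\E[(\psi_t^\dagger)^{\otimes2}]$ and $\var[\xi^\dagger(\theta^*)]\preceq H\sigma_{\max}^2\Gamma$. Lemma \ref{lem:fisher} gives $F\preceq HC^*\Gamma$. So $n\Reg(\hat\theta)$ has a limit law with mean at most $DC^*H^2\sigma^2_{\max}/(2\tau)$. This does not need $\sigma_{\min}>0$.
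\end{example}

\begin{example}[One decision]
For $H=1$ we get $\alpha_0=(g_0-\bar w_0)/\sigma_0^2$, the familiar efficient instrument for heteroscedastic partially linear regression.
\end{example}

\subsection{Estimation of Nuisance Functions}

Each nuisance is an unweighted regression on the logged data:
\begin{equation}\label{eq:regs}
v_t=\E[Y^*_t\mid s_t],\quad
\kappa_t=\E[(r_t+v_{t+1}-v_t-A^*_t)^2+\bar\kappa_{t+1}\mid s_t,a_t],\quad
w_t=\E[g_t+\bar w_{t+1}\mid s_t,a_t].
\end{equation}
Divide the training data into $3H+1$ equal parts. On the first, compute a pilot by running Algorithm \ref{alg:tour} below on a $1/n$-net of $\Theta$ of size $O(n^D)$. Use the same method for $\tilde\theta$. Then run the regressions \eqref{eq:regs} from left to right and backward in $t$, each by nearest neighbors on a fresh part, with earlier estimates substituted in the responses. Clip $\hat\kappa_t$ from below at a known value of $\sigma^2_{\min}$.

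\begin{theorem}[Universal efficiency]\label{thm:univ}
Under Assumptions \ref{as:class} and \ref{as:noise}, these estimates satisfy Assumption \ref{as:nuis} with the true limits. Hence EOPL attains $\cR_{\NMDP}$ with no regularity of the kernels beyond measurability.
\end{theorem}

\section{Off-policy Learning with No Nuisances}\label{sec:finite}

Theorem \ref{thm:univ} fixes the MDP and lets $n$ grow. In a large state space, the regressions may still be useless at the sample size we have. We now ask what can be guaranteed for every $n$, uniformly over MDPs. We drop Assumptions \ref{as:class}--\ref{as:nuis} and use the following.

\begin{assumption}\label{as:cover}
$\E[\nu^\pi_{[t,T)}\mid s_T]\le C_2$ for all $\pi\in\Pi$ and $0\le t\le T<H$.
\end{assumption}

This bounds the state density ratio of the policy that follows $\pi^b$ until time $t$ and $\pi$ afterward. \citet{KU} assume the case $t=0$. Allowing any $t$ is in the style of \citet{Munos}, and is weaker than all-policy concentrability. The assumption always holds with $C_2=C_1^H$.

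Cut the horizon at $0=T_0<T_1<\cdots$ into blocks of lengths $L_j=T_j-T_{j-1}$, the last ending at $H$. Put
\[
\lambda_1=1,\qquad\lambda_{j+1}=(1+4C_2L_j)\lambda_j,\qquad\Lambda=\max_j\lambda_jC_1^{L_j}.
\]
For $\pi,\rho\in\Pi$, let $e_t=A_t^\pi-A_t^\rho$ and $\bar e_t=\E[e_t\mid s_t]$. Both are known functions. For $t\in[T_{j-1},T_j)$ define
\begin{equation}\label{eq:test}
W_t=e_t-\bar e_t^{\,+}\nu^\rho_{[t,T_j)}+\bar e_t^{\,-}\nu^\pi_{[t,T_j)},
\qquad\text{and let}\qquad
X^{\pi,\rho}=-\sum_j\lambda_j\sum_{t=T_{j-1}}^{T_j-1}W_t\,(Y_t^\pi+Y_t^\rho).
\end{equation}
Importance weights are used only within a block. Beyond the block, the adjusted return stands in for a critic. Exchanging $\pi$ and $\rho$ changes the sign of $W_t$, so $X^{\rho,\pi}=-X^{\pi,\rho}$.

\begin{algorithm}[h]
\caption{Blockwise tournament}\label{alg:tour}
\begin{algorithmic}
\STATE \textbf{Input:} a finite set $\Pi_0\subseteq\Pi$, the constant $C_2$, and the blocks.
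\STATE Return $\hat\pi\in\arg\min_{\pi\in\Pi_0}\max_{\rho\in\Pi_0}\E_nX^{\pi,\rho}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:upper}
Suppose Assumption \ref{as:cover} holds and some $\pi^\circ\in\Pi_0$ has $|A^{\pi^\circ}_t-A^*_t|\le\zeta$ everywhere. For every $n$, with probability at least $1-\delta$,
\[
\Reg(\hat\pi)\lesssim\min\{\sqrt{HU},\,U/\tau\},\qquad
U=C_1C_2H^3\Lambda\Big(\frac{B^2\log(|\Pi_0|/\delta)}n+\zeta^2\Big).
\]
\end{theorem}

Long blocks are costly because of their importance weights. Short blocks are costly because each boundary amplifies errors. Balancing the two gives a subexponential $\Lambda$, and the balance turns out to be optimal over all learners.

Let $N(\epsilon)$ be the least $n$ for which some learner has expected regret at most $\epsilon$ in every problem with $|\Pi|\le M$ that satisfies the standing assumptions with $B=H$ and Assumption \ref{as:cover}. The learner knows everything except the initial law and kernels, and it may output any policy.

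\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Fix $C_1\ge2$. As $H\to\infty$, uniformly over $37\le C_2\le\exp(H^{0.9})$, $M\ge2$, $0<\tau\le1$ and $0<\epsilon\le10^{-5}$,
\[
N(\epsilon)=\frac{\log M}{\epsilon(\epsilon+\tau)}\,\exp\Big\{(1+o(1))\sqrt{H\,\log C_1\,\log(C_2^2H)}\Big\}.
\]
\end{theorem}

The lower bound realizes the error amplification in an MDP. The value of a visible symbol is spread over a hidden queue of $m$ symbols, each worth about $1/\sqrt m$ as much. The optimal policy keeps the queue until it is paid out as reward. The behavior policy almost always flushes it first, so the payout looks like noise. What stays visible is one symbol of smaller value, and the construction repeats on that symbol.

\begin{remark}
Theorems \ref{thm:univ} and \ref{thm:minimax} are compatible because the state space of the hard instance grows with $n$. At each fixed MDP the regret constant is eventually polynomial, but this does not happen uniformly.
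\end{remark}

\begin{remark}[Unregularized regret]
With $B=H$, the bound $\sqrt{HU}$ does not depend on $\tau$. For uniform $\pi^0$ on an action set $\mathcal A$, regularization changes every value by at most $\tau H\log|\mathcal A|$. A class that is realizable at a small temperature therefore also yields a guarantee for the ordinary expected reward.
\end{remark}

\section{Conclusions}

For a realizable policy class, off-policy learning does not inherit the curse of horizon from off-policy gradients. Its efficiency bound is polynomial without the Markov restriction, and it is attained without nuisance rates. In the worst case over MDPs, the cost of having only a policy class is stretched exponential, with the exponent given in Theorem \ref{thm:minimax}.

Our results are statistical, and we have not tested them empirically. Algorithm \ref{alg:tour} compares all pairs of policies, and we do not know whether a gradient method can match its exponent. Unknown behavior policies and substantially misspecified classes also remain open.

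\begin{thebibliography}{99}\small
\bibitem[Baraud et~al.(2017)]{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 2017.
\bibitem[Bennett and Kallus(2020)]{BK} A. Bennett and N. Kallus. Efficient policy learning from surrogate-loss classification reductions. \emph{ICML}, 2020.
\bibitem[Cao et~al.(2026)]{Cao} H. Cao, Y. Yuan and T. Xie. Anatomy of off-policy policy gradient: importance sampling, KL regularization, and baselines. arXiv:2610.25725.
\bibitem[Chamberlain(1992)]{Chamberlain} G. Chamberlain. Comment: sequential moment restrictions in panel data. \emph{J. Bus. Econ. Statist.}, 1992.
\bibitem[Chen and Jiang(2019)]{CJ} J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Foster et~al.(2022)]{Foster} D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \emph{COLT}, 2022.
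\bibitem[Hao et~al.(2026)]{Hao} Y. Hao, G. Jiang and S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
\bibitem[Hu and Wager(2023)]{HW} Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.}, 2023.
\bibitem[Jia et~al.(2024)]{Jia24} Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091.
\bibitem[Jia et~al.(2025)]{Jia25} Z. Jia, A. Rakhlin and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.
\bibitem[Kallus and Uehara(2020a)]{KU} N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. arXiv:2002.04014.
\bibitem[Kallus and Uehara(2020b)]{DRL} N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR}, 2020.
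\bibitem[Krishnamurthy et~al.(2025)]{KLS} A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
\bibitem[Liu(2026)]{Liu} A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
\bibitem[Munos(2003)]{Munos} R. Munos. Error bounds for approximate policy iteration. \emph{ICML}, 2003.
\bibitem[Murphy(2003)]{Murphy} S. Murphy. Optimal dynamic treatment regimes. \emph{JRSS B}, 2003.
\bibitem[Nachum et~al.(2017)]{Nachum} O. Nachum, M. Norouzi, K. Xu and D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem[Ni et~al.(2022)]{Ni} C. Ni, R. Zhang, X. Ji, X. Zhang and M. Wang. Optimal estimation of policy gradient via double fitted iteration. \emph{ICML}, 2022.
\bibitem[Robins(1994)]{Robins94} J. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods}, 1994.
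\bibitem[Robins(2004)]{Robins04} J. Robins. Optimal structural nested models for optimal sequential decisions. \emph{Proc. Second Seattle Symposium in Biostatistics}, 2004.
\bibitem[Stone(1977)]{Stone} C. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 1977.
\bibitem[Tkachuk et~al.(2024)]{Tkachuk} V. Tkachuk, G. Weisz and C. Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
\bibitem[van~der Vaart(1998)]{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Xie and Jiang(2021)]{XJ} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Xu et~al.(2021)]{Xu} T. Xu, Z. Yang, Z. Wang and Y. Liang. Doubly robust off-policy actor-critic: convergence and optimality. \emph{ICML}, 2021.
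\bibitem[Yuan et~al.(2021)]{Yuan} C. Yuan, Y. Chandak, S. Giguere, P. Thomas and S. Niekum. SOPE: spectrum of off-policy estimators. \emph{NeurIPS}, 2021.
\bibitem[Zhan et~al.(2022)]{Zhan} W. Zhan, B. Huang, A. Huang, N. Jiang and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Tools and Auxiliary Lemmas}

We use two classical results.

\paragraph{Local asymptotic minimax theorem \citep[Theorem 8.11]{vdV}.} Let $(P^h)_{h}$ be differentiable in quadratic mean at $h=0\in\mathbb R^D$, with nonsingular information $I$. Let $\ell\ge0$ have convex symmetric sublevel sets. Then any estimators $\hat h_n$ satisfy
\[
\sup_c\liminf_n\sup_{|h|\le c/\sqrt n}\E_{P^h}\ell(\sqrt n(\hat h_n-h))\ge\E\,\ell(N(0,I^{-1})).
\]

\paragraph{Nearest neighbors \citep{Stone}.} Let $\omega_i(x)$ be the $k$-nearest-neighbor weights in a Euclidean space, with ties sharing weight, $k\to\infty$ and $k/n\to0$. For any law of $(X,Y)$ with $Y$ bounded, $\sum_i\omega_i(X)Y_i\to\E[Y\mid X]$ in $L_2$. Moreover $\E\sum_i\omega_i(X)f(X_i)\le c\,\E f(X)$ for all $f\ge0$, with $c$ depending only on the dimension.

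\medskip
In the lemmas below and in the proofs of Theorems \ref{thm:exact}--\ref{thm:univ}, the MDP and the class are fixed. Constants in $O(\cdot)$ may depend on them, but not on the trajectory.

\begin{lemma}\label{lem:mart}
Let $\beta_t(\ch_{a_t})$ be bounded, with $\beta_{-1}=0$ and $\E[\beta_t\mid\ch_{s_t}]=\beta_{t-1}$. Let $f_t(\ch_{s_t})$ be bounded with $f_H=0$. In any NMDP, $\E\sum_t\beta_t(f_{t+1}-f_t)=0$. If the optimal policy of the NMDP is $\pi^{\theta'}$, then also
\[
\E\sum_t\beta_t(r_t+f_{t+1}-f_t-A^{\theta'}_t)=0 .
\]
\end{lemma}
\begin{proof}
The first sum equals $\sum_t(\beta_{t-1}-\beta_t)f_t$, which has mean zero. So in the second sum we may replace $f$ by the optimal value function of the NMDP. The sum then becomes $\sum_t\beta_t\varepsilon_t$, which has mean zero.
\end{proof}

For any positive $\kappa_t$ and any $w_t$, the definitions \eqref{eq:avg} give $\E[\bar\kappa_t/\kappa_t\mid s_t]=1$ and $\E[\psi_t/\kappa_t\mid s_t]=0$. Hence $\alpha$, $\hat\alpha$ and $\alpha^\dagger$ all satisfy the hypothesis on $\beta$, in every NMDP.

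\begin{lemma}\label{lem:fisher}
Let $u_t(s_t)$ be bounded and $\mathbb R^D$-valued, with $u_H=0$. Put $\Psi_t=g_t+\E[u_{t+1}\mid s_t,a_t]-u_t$. Then $F\preceq\E_{\pi^*}[(\sum_t\Psi_t)^{\otimes2}]$.
\end{lemma}
\begin{proof}
We have $\sum_t\Psi_t=-u_0+\sum_tg_t-\sum_t(u_{t+1}-\E[u_{t+1}\mid s_t,a_t])$. Under $\pi^*$, each $g_t$ has mean zero given $\ch_{s_t}$, and each term of the last sum has mean zero given $\ch_{a_t}$. All the terms are therefore orthogonal, and the $g_t$ alone contribute $F$.
\end{proof}

\begin{lemma}\label{lem:ident}
Suppose Assumptions \ref{as:class} and \ref{as:noise} hold. Then $w_t$ and $\alpha_t$ are bounded and $\sigma_t^2\le\kappa_t\le(H-t)\sigma_{\max}^2$. With $f_t^\star=\bar\kappa_t\alpha_{t-1}-\bar w_t$,
\begin{gather}
g_t+f^\star_t-\E[f^\star_{t+1}\mid\ch_{a_t}]=\sigma_t^2\alpha_t,\label{eq:lf}\\
\sum_t\E[\alpha_tg_t^\top]=\sum_t\E[\sigma_t^2\alpha_t^{\otimes2}]=\cI,\label{eq:info}\\
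F\preceq\tfrac12C^*H(H+1)\sigma^2_{\max}\,\cI.\label{eq:FI}
\end{gather}
\end{lemma}
\begin{proof}
The bounds follow by induction, since $\bar\kappa_t$ is a harmonic mean of $\kappa_t$ and $\bar w_t$ is a weighted mean of $w_t$.

By \eqref{eq:back}, $\E[f^\star_{t+1}\mid\ch_{a_t}]=(\kappa_t-\sigma_t^2)\alpha_t-w_t+g_t$. Substituting $\kappa_t\alpha_t=\bar\kappa_t\alpha_{t-1}+w_t-\bar w_t$ gives \eqref{eq:lf}. Multiplying \eqref{eq:lf} by $\alpha_t$, summing, and applying Lemma \ref{lem:mart} gives the first equality in \eqref{eq:info}.

For the second, compute $\E[\kappa_t\alpha_t^{\otimes2}]$ once from \eqref{eq:back} and once from \eqref{eq:alpha}. The cross term in the latter vanishes, so
\[
\E[\sigma_t^2\alpha_t^{\otimes2}]+\E[\bar\kappa_{t+1}\alpha_t^{\otimes2}]=\E[\bar\kappa_t\alpha_{t-1}^{\otimes2}]+\E[\psi_t^{\otimes2}/\kappa_t].
\]
Now sum over $t$.

Finally, Lemma \ref{lem:fisher} with $u=\bar w$ and the Cauchy--Schwarz inequality give, for any $x$,
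\[
x^\top Fx\le\E_{\pi^*}\Big[\sum_t\kappa_t\cdot\sum_t\frac{(x^\top\psi_t)^2}{\kappa_t}\Big]\le\frac{H(H+1)\sigma_{\max}^2}2\sum_t\E_{\pi^*}\frac{(x^\top\psi_t)^2}{\kappa_t}.
\]
Each summand is a function of $(s_t,a_t)$ alone, so changing measure costs only $C^*$.
\end{proof}

\begin{lemma}\label{lem:quad}
Suppose Assumption \ref{as:class} holds. For each $\delta>0$ there are $r_0,r,c>0$ with the following property. For all $(P',\theta')\in\cN_{\NMDP}(r)$ and $\theta\in\Theta$, $\Reg_{P'}(\theta)$ is within a factor $1\pm\delta$ of $\frac\tau2(\theta-\theta')^\top F(\theta-\theta')$ if $|\theta-\theta^*|\le r_0$, and is at least $c$ otherwise.
\end{lemma}
\begin{proof}
Take $r\le r_0$ and suppose $|\theta-\theta^*|\le r_0$. Then $y=\log(\pi_t^{\theta'}/\pi_t^\theta)=(\theta'-\theta)^\top g_t+O(r_0|\theta-\theta'|)$, and $\KL(\pi_t^\theta\|\pi_t^{\theta'})=\sum_a\pi^\theta_t(e^y-1-y)$. The trajectory law of $(P',\pi^\theta)$ has density $1+O(r_0)$ relative to that of $(P,\pi^*)$. So \eqref{eq:regret} gives
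\[
\Reg_{P'}(\theta)=\tfrac\tau2(\theta-\theta')^\top F(\theta-\theta')+O(r_0|\theta-\theta'|^2).
\]
As $F\succ0$, the first claim holds for small $r_0$. The function $\Reg_P$ is continuous, so it has a positive minimum on $\{\theta\in\Theta:|\theta-\theta^*|\ge r_0\}$. Since $\sup_\theta|\Reg_{P'}-\Reg_P|=O(r)$, the second claim holds for small $r$.
\end{proof}

\begin{lemma}\label{lem:sub}
Suppose Assumptions \ref{as:class} and \ref{as:noise} hold. Let $f_t(\ch_{s_t})$ be bounded and $\mathbb R^D$-valued, with $f_H=0$. Put $\Delta_t=g_t+f_t-\E[f_{t+1}\mid\ch_{a_t}]$ and $\cI_f=\sum_t\E[\Delta_t^{\otimes2}/\sigma_t^2]$, and suppose $\cI_f\succ0$. Then $\cR_{\NMDP}\ge\tr(F\cI_f^{-1})/(2\tau)$. If each $f_t$ depends only on $s_t$, the same bound holds for $\cR_{\MDP}$.
\end{lemma}
\begin{proof}
We build an exactly realizable submodel. For small $h\in\mathbb R^D$, let $v_t^h=v_t+\tau h^\top f_t$ and
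\[
b^h_t=\frac{v^h_t+A_t^{\theta^*+h}-\E[r_t+v^h_{t+1}\mid\ch_{a_t}]}{\E[\varepsilon_t(r_t+v^h_{t+1})\mid\ch_{a_t}]}
=\frac{\tau h^\top\Delta_t+O(|h|^2)}{\sigma_t^2+O(|h|)}.
\]
Let $P^h$ have kernels $(1+b_t^h\varepsilon_t)\,p_t$ and the same initial law as $P$. These are probability kernels for small $h$, and they are Markov if each $f_t$ depends only on $s_t$. By construction,
\[
\E_{P^h}[r_t+v^h_{t+1}\mid\ch_{a_t}]=v_t^h+A_t^{\theta^*+h}.
\]
Since $\sum_a\pi_t^0e^{A^\theta_t/\tau}=1$ for every $\theta$, backward induction shows that $P^h$ has optimal values $v^h_t$ and optimal policy $\pi^{\theta^*+h}$. Thus $(P^h,\theta^*+h)$ lies in a neighborhood of radius $O(|h|)$.

The likelihood ratio of one trajectory is $1+\tau h^\top\sum_t\Delta_t\varepsilon_t/\sigma_t^2+O(|h|^2)$. So the submodel is differentiable in quadratic mean with information $\tau^2\cI_f$. By Lemma \ref{lem:quad}, for $|h|\le c/\sqrt n$ and large $n$,
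\[
\min\{b,n\Reg_{P^h}(\hat\theta)\}\ge\ell\big(\sqrt n(\hat\theta-\theta^*-h)\big),\qquad\ell(x)=\min\{b,(1-\delta)\tfrac\tau2x^\top Fx\}.
\]
Apply the local asymptotic minimax theorem, and let $b\to\infty$ and $\delta\to0$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Positive definiteness follows from \eqref{eq:FI}. For $f=f^\star$, \eqref{eq:lf} and \eqref{eq:info} give $\cI_f=\cI$, so Lemma \ref{lem:sub} gives the lower bound. For the upper bound, Theorems \ref{thm:eff} and \ref{thm:univ}, proved independently below, supply an estimator whose scaled regret has the same limit law along every sequence in $\cN_{\NMDP}(c/\sqrt n)$. The supremum of its truncated risk therefore converges to $\E\min\{b,\frac\tau2Z^\top FZ\}\le\tr(F\cI^{-1})/(2\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
The first inequality holds because every MDP is an NMDP. For the second, apply Lemma \ref{lem:sub} with $f_t=-\bar w_t(s_t)$. Then $\Delta_t=\psi_t$. Since $\sigma_t^2\le\kappa_t\le H\sigma_{\max}^2$,
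\[
\cI\preceq\cI_f=\sum_t\E[\psi_t^{\otimes2}/\sigma_t^2]\preceq H\frac{\sigma^2_{\max}}{\sigma^2_{\min}}\,\cI .
\]
Hence $\cR_{\MDP}\ge\sigma_{\min}^2\cR_{\NMDP}/(H\sigma^2_{\max})$. The last inequality follows from Theorem \ref{thm:exact} and \eqref{eq:FI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Condition on the training data of a fold. The operations in \eqref{eq:avg} and \eqref{eq:alpha} are conditional expectations, products of bounded functions, and reciprocals of functions bounded away from zero. They preserve $L_2$ convergence, so $\|\hat\alpha_t-\alpha_t^\dagger\|=o_p(1)$ and $\|\hat\xi(\theta^*)-\xi^\dagger(\theta^*)\|=o_p(1)$.

By Lemma \ref{lem:mart}, both $\hat\xi(\theta^*)$ and $\xi^\dagger(\theta^*)$ have conditional mean exactly zero. Chebyshev's inequality on each fold gives
\[
\E_n\hat\xi(\theta^*)=\E_n\xi^\dagger(\theta^*)+o_p(n^{-1/2}).
\]
Likewise $-\E_n\nabla\hat\xi(\tilde\theta)=\tau\E_n\sum_t\hat\alpha_tg_t^\top+O(|\tilde\theta-\theta^*|)\to_p\tau\Gamma$. Taylor's theorem gives
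\[
\E_n\hat\xi(\theta^*)=\E_n\hat\xi(\tilde\theta)+\E_n\nabla\hat\xi(\tilde\theta)(\theta^*-\tilde\theta)+O(|\tilde\theta-\theta^*|^2),
\]
and the remainder is $o_p(n^{-1/2})$. Solving for the Newton iterate gives the expansion. The projection is inactive with probability tending to one, because $\theta^*$ is interior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Write $\xi=\xi^\dagger$. Now $\xi(\theta^*)=\sum_t\alpha_t\varepsilon_t$, so \eqref{eq:info} gives $\Gamma=\var[\xi(\theta^*)]=\cI$. The one-trajectory likelihood ratio of $P_n$ to $P$ is $1+O(n^{-1/2})$, so the $n$-sample ratio has bounded second moment. The expansion of Theorem \ref{thm:robust} therefore also holds under $P_n$.

Lemma \ref{lem:mart}, applied in $P_n$, gives $\E_{P_n}\xi(\theta_n)=0$. Hence
\[
\E_{P_n}\xi(\theta^*)=\E_{P_n}\sum_t\alpha_t(A_t^{\theta_n}-A_t^{\theta^*})=\tau\cI(\theta_n-\theta^*)+O(1/n).
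\]
It follows that $\hat\theta-\theta_n=(\tau\cI)^{-1}(\E_n-\E_{P_n})\xi(\theta^*)+o_p(n^{-1/2})$. The Lindeberg central limit theorem gives the first limit, and Lemma \ref{lem:quad} gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Theorem \ref{thm:upper} applies to the net with $\zeta=O(1/n)$ and, at worst, $C_2=C_1^H$. Each pilot thus has regret $O_p(\log n/n)$. By Lemma \ref{lem:quad}, it is within $O_p(\sqrt{\log n/n})$ of $\theta^*$.

Proceed by induction over the $3H$ regressions. Given the earlier parts of the data, the next regression uses a bounded response $\hat Y$ in place of the response $Y$ in \eqref{eq:regs}. By the induction hypothesis, $\|\hat Y-Y\|=o_p(1)$. Jensen's inequality and Stone's bound give, conditionally,
\[
\E\Big|\sum_i\omega_i(X)(\hat Y_i-Y_i)\Big|^2\le c\,\|\hat Y-Y\|^2 .
\]
The regression with the true responses is consistent, so this one is too. Averages of bounded responses are bounded, and clipping can only move $\hat\kappa_t$ closer to $\kappa_t$.
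\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $j(t)$ be the block containing $t$. For a pair $\pi,\rho\in\Pi$, put
\[
S_t=\sum_{l\ge t}e_l=Y_t^\rho-Y_t^\pi,\qquad d^2(\pi,\rho)=\sum_t\lambda_{j(t)}\|e_t\|^2 .
\]

\textbf{Part 1: the test is orthogonal to the true adjusted return.}
Multiplying by $\nu_{[t,T)}$ changes the policy on $[t,T)$, and \eqref{eq:path} holds under every policy. Therefore
\begin{equation}\label{eq:orth}
\E[W_tY_t^*]=\E[(\bar e_t-\bar e_t^{\,+}+\bar e_t^{\,-})v_t]=0 .
\end{equation}

\textbf{Part 2: the test detects every discrepancy.}
Let $T=T_{j(t)}$. Given $s_l$, the mean of $e_l$ is $-\tau\KL(\rho_l\|\pi_l)\le0$ under $\rho$ and $\tau\KL(\pi_l\|\rho_l)\ge0$ under $\pi$. Dropping the terms with $t\le l<T$ gives
\[
\E[\bar e_t^{\,+}\nu^\rho_{[t,T)}S_t]\le\E[\bar e_t^{\,+}\nu^\rho_{[t,T)}S_T],\qquad
\E[\bar e_t^{\,-}\nu^\pi_{[t,T)}S_t]\ge\E[\bar e_t^{\,-}\nu^\pi_{[t,T)}S_T].
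\]
For either weight $\nu$, the Markov property and Assumption \ref{as:cover} give $\E[\nu S_T^2]\le C_2\|S_T\|^2$, where $S_H=0$. So for any $\phi(s_t)$,
\[
|\E[\phi\nu S_T]|\le\E[\phi^2\nu]^{1/2}\,\E[\nu S_T^2]^{1/2}\le\sqrt{C_2}\,\|\phi\|\,\|S_T\|.
\]
Also $\|\bar e_t^{\,+}\|+\|\bar e_t^{\,-}\|\le\sqrt2\|e_t\|$ and $2e_tS_t=S_t^2-S_{t+1}^2+e_t^2$. Combining these,
\begin{align*}
2\E[W_tS_t]&\ge\|S_t\|^2-\|S_{t+1}\|^2+\|e_t\|^2-2\sqrt{2C_2}\,\|e_t\|\|S_T\|\\
&\ge\|S_t\|^2-\|S_{t+1}\|^2+\tfrac12\|e_t\|^2-4C_2\|S_T\|^2 .
\end{align*}
Sum over block $j$ and multiply by $\lambda_j$. The terms involving $S$ become $\lambda_j\|S_{T_{j-1}}\|^2-\lambda_{j+1}\|S_{T_j}\|^2$. These telescope over $j$ to $\|S_0\|^2\ge0$. Hence
\begin{equation}\label{eq:coerce}
\sum_t\lambda_{j(t)}\E[W_tS_t]\ge\tfrac14d^2(\pi,\rho).
\end{equation}

\textbf{Part 3: concentration.}
Take $\rho=\pi^\circ$, and abbreviate $X=X^{\pi,\pi^\circ}$ and $d=d(\pi,\pi^\circ)$. We have
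\[
-(Y_t^\pi+Y_t^{\pi^\circ})=S_t-2Y_t^*-2(Y_t^{\pi^\circ}-Y_t^*).
\]
Here $|Y_t^{\pi^\circ}-Y_t^*|\le H\zeta$ and $\E|W_t|\le2\|e_t\|$. By \eqref{eq:orth} and \eqref{eq:coerce},
\[
\E X\ge\tfrac14d^2-4H\zeta\sqrt{H\Lambda}\,d\ge\tfrac3{16}d^2-64H^3\Lambda\zeta^2 .
\]
Next, $|Y_t^\pi|\le2HB$, $|W_t|\le4BC_1^{L_{j(t)}}$ and $\E W_t^2\le4C_1^{L_{j(t)}}\|e_t\|^2$. Thus $|X|\lesssim H^3B^2\Lambda$ and $\E X^2\lesssim H^3B^2\Lambda d^2$. Bernstein's inequality, the AM--GM inequality and a union bound show that, with probability $1-\delta$, every $\pi\in\Pi_0$ satisfies
\[
\E_nX^{\pi,\pi^\circ}\ge\tfrac18d^2(\pi,\pi^\circ)-\eta,\qquad\text{with }\eta\lesssim U/(C_1C_2).
\]
By antisymmetry, $\max_\rho\E_nX^{\pi^\circ,\rho}\le\eta$. By the choice of $\hat\pi$, also $\E_nX^{\hat\pi,\pi^\circ}\le\eta$. So $d^2(\hat\pi,\pi^\circ)\le16\eta$.

\textbf{Part 4: regret.}
Now let $e_t=A_t^{\hat\pi}-A_t^*$. Since $\lambda_j\ge1$, we have $\sum_t\|e_t\|^2\le32\eta+2H\zeta^2\lesssim U/(C_1C_2)$. By \eqref{eq:regret} and Cauchy--Schwarz, $\Reg(\hat\pi)\le(HC_1C_2\sum_t\|e_t\|^2)^{1/2}$, which is the first bound.

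For the second, $|\hat\pi_t-\pi_t^*|\le\max(\hat\pi_t,\pi_t^*)|e_t|/\tau\le C_1\pi_t^b|e_t|/\tau$. So at each state,
\[
\sum_a\hat\pi_te_t\le\sum_a(\hat\pi_t-\pi_t^*)e_t\le\frac{C_1}\tau\sum_a\pi_t^be_t^2 .
\]
Changing the state distribution costs $C_2$, which gives $\Reg(\hat\pi)\le C_1C_2\sum_t\|e_t\|^2/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $\Phi=\sqrt{H\log C_1\log(C_2^2H)}$. In the stated range, $\log(C_2H)=o(\Phi)$ and $\Phi=O(H^{0.95})$. Throughout, $H$ is large.

\textbf{Part 1: upper bound.}
Put $\bar L=\lceil2\Phi/\log C_1\rceil$, $\bar G=\log(1+4C_2\bar L)$ and $\bar\Phi=\sqrt{2\bar GH\log C_1}$. Then $2\bar G=(1+o(1))\log(C_2^2H)$, so $\bar\Phi=(1+o(1))\Phi$. Take
\[
L_j=\big\lceil(\bar\Phi-(j-1)\bar G)^+/\log C_1\big\rceil\le\bar L .
\]
These lengths sum to at least $\bar\Phi^2/(2\bar G\log C_1)=H$, and we truncate the sequence at the horizon. Since $\lambda_j\le e^{(j-1)\bar G}$, we get $\Lambda\le C_1e^{\bar\Phi}$. Apply Theorem \ref{thm:upper} with $\Pi_0=\Pi$ and $\zeta=0$, and integrate over $\delta$. This proves the upper bound on $N(\epsilon)$.

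\textbf{Part 2: parameters for the lower bound.}
Fix $\delta\in(0,1)$ and let $\Phi'=(1-\delta)\Phi$. A \emph{fresh symbol} is an independent uniform element of $\{-1,0,1\}$. Let $\beta(k)=\E|\Sigma|$, where $\Sigma$ is a sum of $k$ fresh symbols. We have $\E\Sigma^2=2k/3$ and $\E\Sigma^4\le3(\E\Sigma^2)^2$, so H\"older's inequality gives $\sqrt{2k}/3\le\beta(k)\le\sqrt k$. Set
\[
L_0=\Big\lfloor\frac{\log(C_2/37)}{\log C_1}\Big\rfloor,\quad Q=C_1^{L_0},\quad m=\Big\lfloor\frac{\sqrt H}{\log H}\Big\rfloor,\quad G=\log(Q\beta(m)^2).
\]
Then $2G=(1+o(1))\log(C_2^2H)$. There are $j_1=j_0+\lceil\Phi'/G\rceil$ stages, where $j_0=\lceil\log_2H\rceil$. Let $m_j=18$ for $j\le j_0$ and $m_j=m$ afterward. For $1\le j\le j_1$ put $G_j=(j-j_0)^+G$ and
\[
L_j=\Big\lceil\frac{(\Phi'-G_j)^++m\log(C_1H)}{\log C_1}\Big\rceil,\qquad c_0=5\sqrt{\epsilon(\epsilon+\tau)}\le\frac1{36},\qquad c_j=\frac{c_{j-1}}{\beta(m_j)} .
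\]
Since $\beta(m_j)\ge2$, we have $c_j\le c_0/2$ for $j\ge1$ and $c_j\le c_0/H$ for $j\ge j_0$. So $c_jm_j\le1/4$ for all $j\ge1$.

The construction takes $2+\sum_{j=1}^{j_1}(L_j+L_0+2)$ steps. We have $j_1=O(\log H+\sqrt{H/G})$, $L_0=O(G)$ and $G\to\infty$. The number of steps is therefore at most
\[
\frac{\Phi'^2}{2G\log C_1}+O(j_0\Phi)+O\big(j_1(\sqrt H+G)\big)=(1-\delta)^2H+o(H)\le H .
\]

\textbf{Part 3: the latent process.}
The initial state is a context $i$, uniform on $\{1,\dots,d\}$ with $d=\lfloor\log_2M\rfloor$. It remains part of the state throughout. The instances are indexed by $\omega\in\{\pm1\}^d$, which affects only the rewards. Rewards are Bernoulli, with mean $\frac12$ unless stated otherwise.

At time $0$ the actions are $\pm1$, both $\pi^b$ and $\pi^0$ are uniform, and the next state is $z=a_0$. Stage $j$ starts from a state $z\in\{-1,0,1\}$ and has four phases. We write $\Sigma x$ for the sum of the entries of $x$.
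\begin{enumerate}
\item \emph{Load} (one step, one action). If $z=0$, move to a state $\bot$. Otherwise call the stage \emph{active}. Draw a queue $x$ of $m_j$ fresh symbols, replace it by $-x$ if $z\Sigma x<0$, and move to the state $(z,x)=(0,x)$.
\item \emph{Flush} ($L_j$ steps). The action \textsf{keep} leaves the state unchanged. The action \textsf{reset} maps $(z,x_1,\dots,x_{m_j})$ to $(x_1,\dots,x_{m_j},x')$, with $x'$ fresh. The state $\bot$ never moves.
\item \emph{Pay} (one step, one action). From $(z,x)$ the mean reward is $\frac12+\omega_ic_j\Sigma x$, and the next state is $z$. From $\bot$ the next state is $0$.
\item \emph{Thin} ($L_0$ steps). The action \textsf{keep} leaves $z$ unchanged, and \textsf{reset} sets it to $0$.
\end{enumerate}
After the last stage, one single-action step has mean reward $\frac12+\omega_ic_{j_1}z$ and moves to $z=0$. Single-action steps at that state fill the rest of the horizon.

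In flush and thin steps, $\pi^b(\textsf{keep})=1/C_1$ and $\pi^0(\textsf{reset})=\gamma$. The mean reward of either action is $\frac12-\chi(\omega_ic_jz)$, where we read $z=0$ at $\bot$ and
\[
\chi(y)=\tau\log(1-\gamma+\gamma e^{-y/\tau}).
\]
Choose $\gamma>0$ so small that $|\chi'|\le C_1^{-H}$ on $[-1,1]$. All mean rewards then lie in $[\frac14,\frac34]$.

\textbf{Part 4: the optimal policy ignores the queue.}
Define a potential $\varphi_t$ as follows. It is $c_j(z+\Sigma x)$ at the queue states of stage $j$, and $0$ at $\bot$. At a state $z$ it is $c_jz$, where $j\ge0$ counts the completed pay phases. We claim that for $t\ge1$,
\[
v_t=(H-t)/2+\omega_i\varphi_t .
\]
We check this backward in time. At a pay step, and at the step after the last stage, the excess of the mean reward over $\frac12$ equals the drop in $\omega_i\varphi$. At a load step, the expected new potential is $c_j\beta(m_j)z=c_{j-1}z$. At a flush or thin step, \textsf{reset} lowers the expected potential by $c_jz$, so
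\[
q_t=(H-t)/2+\omega_i\varphi_t-\chi(\omega_ic_jz)-\omega_ic_jz\,\mathbf 1\{\textsf{reset}\}.
\]
The definition of $\chi$ then gives the claimed $v_t$.

The optimal policy $\pi^\omega$ thus has $\pi^\omega_0(a\mid i)\propto e^{\omega_ic_0a/\tau}$, and it resets with probability $|\chi'(\omega_ic_jz)|\le C_1^{-H}$. It does not depend on $x$. The class $\Pi=\{\pi^\omega\}$ has at most $M$ elements, is realizable, and satisfies $\pi/\pi^b\le C_1$ and $|A^\pi_t|\le H$.

\textbf{Part 5: coverage.}
Fix $\pi\in\Pi$ and $t\le T$. On paths with a reset in $[t,T)$ we have $\nu^\pi_{[t,T)}\le1$. On the other paths, the switched policy has at most twice the probability given by the following policy $\pi'$: choose $a_0$ uniformly, follow $\pi^b$ until $t$, and always keep from then on. It suffices to bound the state ratio of $\pi'$ by $18Q$, since $1+36Q\le C_2$.

Both $\pi^b$ and $\pi'$ ignore the state, so their laws are symmetric under a global sign change. A freshly loaded queue is therefore uniform. In an active stage, the state is $(0,x)$ with $x$ uniform until the first reset, and it is uniform on $\{-1,0,1\}^{m_j+1}$ afterward.

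Let $p_j$ be the probability under $\pi^b$ that $z\ne0$ just after stage $j-1$, so that stage $j$ is active. Then $p_1=1$ and
\[
p_{j+1}=\tfrac23(1-C_1^{-L_j})\,p_j/Q\in[\,p_j/(3Q),\;p_j/Q\,].
\]
Let $p'_j$ be the same probability under $\pi'$. Suppose $t$ lies in stage $j'$, counting $t=0$ in stage $1$. (If $t$ is after the last stage, the two policies coincide.) Then $p'_j=p_j$ for $j\le j'$, and $p'_{j'+1}\le p_{j'}$. Stage $j'+1$ has no reset, so its pay step leads to $z=0$ and no later stage is active. Hence $p'_j\le3Qp_j$ for all $j$. There are three kinds of states.
\begin{itemize}
\item \emph{Queue states of stage $j$.} Just after loading, the ratio is $p_j'/p_j$. Later, each such state has probability at least $\frac12p_j3^{-m_j-1}$ under $\pi^b$ and at most $p_j'3^{-m_j}$ under $\pi'$. The ratio is at most $18Q$.
\item \emph{States $z=\pm1$.} At time $1$ the ratio is $1$. After pay phase $j$, their total probability is at least $p_{j+1}$ under $\pi^b$ and at most $p_j$ under $\pi'$. By symmetry, the ratio is at most $3Q$.
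\item \emph{States $0$ and $\bot$.} No policy reaches them before the first pay phase. Afterward their probability under $\pi^b$ is at least $\frac13$.
\end{itemize}
So Assumption \ref{as:cover} holds.

\textbf{Part 6: information when the queue is hidden.}
Call the trajectory with the queues deleted the \emph{visible trajectory}. Call an active stage \emph{unflushed} if its flush phase has fewer than $m_j$ resets. Given that stage $j$ is active, this has probability at most
\[
\binom{L_j}{m_j}C_1^{-(L_j-m_j)}\le(C_1H)^mC_1^{-L_j}\le e^{G_j-\Phi'} .
\]
Also $p_jc_j^2\le c_0^2Q^{-(j-1)}\beta(m)^{-2(j-j_0)^+}\le c_0^2e^{-G_j}$.

Let $\Xi$ consist of the visible states, the actions, and the final queues of the unflushed stages. Its law does not depend on $\omega$. In any other active stage, the final queue consists of fresh symbols that never reached the front and do not affect later states. Given $\Xi$, these queues are independent and uniform. The rewards are therefore conditionally independent given $\Xi$, and the payouts of those stages are fair bits for every $\omega$.

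For $|y|\le\frac14$, the KL divergence between Bernoulli laws with means $\frac12\pm y$ is at most $22y^2$. Suppose $\omega$ and $\omega'$ differ in one coordinate. By data processing, the KL divergence between their visible trajectories is at most
\[
\frac{22}d\Big[\sum_jp_je^{G_j-\Phi'}c_j^2m_j^2+p_{j_1}c_{j_1}^2+HC_1^{-2H}c_0^2\Big]\le\frac{H^3c_0^2e^{-\Phi'}}d .
\]
The three terms come from unflushed payouts, the step after the last stage, and the corrections $\chi$. By Pinsker's inequality, $n$ visible trajectories are within total variation $\frac14$ whenever
\begin{equation}\label{eq:nsmall}
n\le\frac{d\,e^{\Phi'}}{8H^3c_0^2}.
\end{equation}

\textbf{Part 7: hiding the queue.}
Let $K=8Hn^2$. For each time $t$ at which the state can hold a queue, fix a bijection $\mathrm{code}_t$ from $\{-1,0,1\}^{m_j}\times\{1,\dots,K\}$ to $\{1,\dots,3^{m_j}K\}$. Replace $x$ in the state by $\mathrm{code}_t(x,u_t)$, where $u_t$ is an independent uniform element of $\{1,\dots,K\}$. Every choice of bijections gives a fully observed MDP. It has the same class $\Pi$, the same optimal policy and the same density ratios as before.

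Now draw the bijections independently and uniformly. Except with probability $Hn^2/K=\frac18$, no two trajectories share a value of $u_t$ at the same time $t$. On that event, given all the latent trajectories, the codes at each time form a uniform tuple of distinct labels, independently across times. So the data can be simulated from the visible trajectories, without knowledge of $\omega$, up to total variation $\frac18$. Under \eqref{eq:nsmall}, the data laws of neighboring $\omega$, averaged over the bijections, are within total variation $\frac14+\frac28=\frac12$.

\textbf{Part 8: conclusion.}
By \eqref{eq:regret}, any output policy satisfies
\[
\Reg(\hat\pi)\ge\frac\tau d\sum_i\KL\big(\hat\pi_0(\cdot\mid i)\,\|\,\pi_0^\omega(\cdot\mid i)\big).
\]
Let $\pi^+$ and $\pi^-$ be the two possible values of $\pi_0^\omega(\cdot\mid i)$. For any distribution $\mu$, Jensen's inequality gives
\[
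\tfrac12\KL(\mu\|\pi^+)+\tfrac12\KL(\mu\|\pi^-)\ge-\log\sum_a\sqrt{\pi^+(a)\pi^-(a)}=\log\cosh(c_0/\tau).
\]
Average over $\omega$ and the bijections, and pair neighboring $\omega$ as in Assouad's lemma. Each pair of data laws has overlap at least $\frac12$, so some instance has expected regret at least $\frac\tau2\log\cosh(c_0/\tau)$. Since $\tanh y\ge y/(1+y)$ for $y\ge0$, we have $\log\cosh y\ge y^2/(2+2y)$. The regret is thus at least
\[
\frac{c_0^2}{4(\tau+c_0)}\ge\frac{25\,\epsilon(\epsilon+\tau)}{24(\epsilon+\tau)}>\epsilon .
\]
Every $n$ satisfying \eqref{eq:nsmall} is therefore insufficient, and
\[
N(\epsilon)\ge\frac{\lfloor\log_2M\rfloor\,e^{(1-\delta)\Phi}}{200\,H^3\,\epsilon(\epsilon+\tau)} .
\]
This holds for all $H$ above a threshold depending only on $C_1$ and $\delta$. As $\delta$ is arbitrary and $\log H=o(\Phi)$, the theorem follows.
\end{proof}

\end{document}
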